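# A Short Proof of Dimension Independent Communication Complexity for Overparameterized Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Tsaknakis, Yau, Wai and Hong (2022) showed that the number of bits needed to fit an overparameterized model over a set of agents is governed by the sample size $N$ rather than the parameter dimension $D$. We give a short proof of their lower bound and of their server-based upper bounds, for linear regression and for networks with one wide layer. The upper bounds rest on a change of variables, the descent lemma, and the fact that the total loss bounds every local gradient. For regression, the argument also removes the remaining $\log D$ factor and reduces the iteration count from $\kappa^4\log(1/\epsilon)$ to $\kappa\log(1/\epsilon)$. One clause of the original regression theorem, that the loss contracts at every step, is false as printed. We prove geometric decay and the bit bound for the original algorithm, and contraction at every step for a small modification.

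## 1 Introduction

When $K$ agents train a model by exchanging gradients, each message has as many entries as the model has parameters. Song et al. [2022] showed that this cost is avoidable if the model can fit all $N$ samples exactly. Their main result has two halves. Deterministic protocols need $\Omega(KN\log(N/\epsilon))$ bits to reach accuracy $\epsilon$ (their Theorem 3.2). For linear regression, compressing the gradients linearly and then quantizing them nearly attains this bound (their Theorem 4.2 and Proposition 1). Their Theorem 4.4 extends the method to a pyramidal network.

The original upper bound proofs track how far the gradient moves from the previous message. This couples the quantizer to the dynamics, and for the network it leads to an induction on eight simultaneous inequalities. We therefore ask:

> **(Q)** Can these communication bounds be proved without tracking gradient increments, and without a separate analysis of the quantizer for each model?

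**Related Works.** Shrinking quantization grids go back to Tsitsiklis and Luo [1987]. Magnússon et al. [2020] analyze them for contractive iterations, and Ye et al. [2020] treat them as inexact gradient methods. Ye et al. [2024] handle the Polyak–Łojasiewicz (PL) condition for one worker, using a recursion for the grid radius and a Lyapunov function that combines radius and loss.

Closest to our argument is the analysis of directly quantized gradient descent by Lin et al. [2022], which assumes strong convexity. That a common minimizer helps compressed methods is known from that work and from Beznosikov et al. [2020]. We also borrow the following:

- the inexact descent inequality of Friedlander and Schmidt [2012];
- the view of a fixed linear compressor as training in a subspace [Li et al., 2018, Melas-Kyriazi and Wang, 2021];
- the idea of zooming a quantizer by feedback [Brockett and Liberzon, 2000];
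- the gradient estimates and path-length argument for pyramidal networks [Nguyen and Mondelli, 2020].

For the lower bound, Song et al. follow Korhonen and Alistarh [2021] and invoke the multiparty equality bound of Vempala et al. [2020]. We use the classical fooling-set argument directly [Kushilevitz and Nisan, 1997], with the packing of Tsitsiklis and Luo. Our instances encode inner products, which Ghadiri et al. [2024] also use for regression lower bounds.

**Contributions.**

**(i)** We answer (Q) affirmatively. If the loss is at most $E$, every local gradient has size $O(\sqrt E)$, so a grid of radius $O(\sqrt E)$ cannot overflow. The rest is one scalar recursion. Compared with the analyses above, it needs no contraction of the iterates, radius recursion, or Lyapunov function. It serves both regression and the network.

**(ii)** We prove the lower bound directly for linear regression with $N$ samples in total.

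All proofs are in the appendices. Beyond calculus and linear algebra, the only imported result is the singular value bound for Gaussian matrices. We do not treat the companion results of Song et al. on general PL problems or on gossip networks.

## 2 The System Model

Agent $k\in[K]$ holds $N_k\ge1$ samples, with $N=\sum_kN_k\le D$. The agents minimize
$$f(\theta)=\sum_{k=1}^Kf_k(\theta),\qquad f_k(\theta)=\tfrac12\|G_k(\theta)-y_k\|^2,\qquad\theta\in\mathbb R^D.$$

**Definition 1** (Overparameterized problems). The class $\mathcal C_{\rm op}$ consists of these problems with every $G_k:\mathbb R^D\to\mathbb R^{N_k}$ surjective.

The main example is
$$f(\theta)=\tfrac12\|A\theta-y\|^2,\tag{1}$$
where $A\in\mathbb R^{N\times D}$ has full row rank and the rows of $(A,y)$ are divided among the agents. A point is *$\epsilon$-optimal* if its loss is within $\epsilon$ of the minimum. We write $\|\cdot\|$ for Euclidean and spectral norms, and $s_{\min},s_{\max}$ for extreme singular values.

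## 3 A Communication Lower Bound for Deterministic Algorithms

In the *coordinator model*, each agent exchanges bits with a server over its own channel. An agent's messages depend only on its data and on the transcript of that channel. The server holds no data and must output an $\epsilon$-optimal point.

**Definition 2** (Communication complexity). $M(\mathcal C,\epsilon)$ is the least worst-case total number of bits used by a deterministic protocol that solves every problem in $\mathcal C$.

For $0<\lambda\le1$, let $\mathcal Q_\lambda\subset\mathcal C_{\rm op}$ consist of the problems (1) with $y\in[0,1]^N$ and $A=[A_0\ \ 0]$, where $A_0$ is $N\times N$ and $\|A_0\|,\|A_0^{-1}\|\le1+\lambda\sqrt K$.

**Theorem 3.1.** *There is an absolute constant $c_0$ such that, whenever $\lambda^2N/\epsilon\ge c_0$,*
$$M(\mathcal Q_\lambda,\epsilon)=\Omega\big(KN\log(\lambda^2N/\epsilon)\big).$$
*In particular, $M(\mathcal C_{\rm op},\epsilon)=\Omega(KN\log(N/\epsilon))$ for $N/\epsilon\ge c_0$.*

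The last assertion is Theorem 3.2 of Song et al. Their reduction gives $N$ samples to each agent and reads off the loss of the output. The proof in Appendix A uses $N$ samples in total and only the output point.

## 4 Algorithms Achieving Dimension Independent Complexity

Fix a matrix $B\in\mathbb R^{H\times D}$, a starting point $\theta^0$, a bound $\bar f\ge f(\theta^0)$, and $0<\epsilon<\bar f$. As in Song et al., these and the constants below are known to all parties. They take $\bar f=f(\theta^0)$.

**Definition 3** (Quantizer). The map $\operatorname{quant}(g,p,\gamma,b)$ rounds each $g_j$ to the nearest of $2^b$ equally spaced points running from $p_j-\gamma$ to $p_j+\gamma$. Thus
$$\|g-p\|_\infty\le\gamma\quad\Longrightarrow\quad\|\operatorname{quant}(g,p,\gamma,b)-g\|_\infty\le\frac{\gamma}{2^b-1}.\tag{2}$$

---

**Algorithm 1** Gradient descent with linear compression and quantization

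For $t=0,\dots,T-1$, given a level $E_t$ and centers $p_k^t$:

1. `Compute:` Agent $k$ forms $g_k^t=B\nabla f_k(\theta^t)$.
2. `Quantize:` It sends $q_k^t=\operatorname{quant}(g_k^t,p_k^t,5\sqrt{\beta E_t},b)$, using $bH$ bits.
3. `Update:` The server returns $\sum_kq_k^t$, and all parties set $\theta^{t+1}=\theta^t-\eta B^\top\sum_kq_k^t$.

---

We consider two rules for the levels and centers.

**Preset rule.** Take $E_t=\alpha^t\bar f$, $p_k^0=0$ and $p_k^{t+1}=q_k^t$. This is the algorithm of Song et al. with a particular choice of the radii, which their theorem statement leaves open. Their more accurate first message may be used instead of ours.

**Polled rule.** Take all centers to be zero, and keep a running level $E$, initially $\bar f$. Before each step, every agent reports the integer $\lceil4Kf_k(\theta^t)/E\rceil$. If the reports sum to at most $2K$, halve $E$ and poll again, stopping the algorithm if $E\le\epsilon$. Otherwise take the step with $E_t=E$.

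### 4.1 Upper Bounds for Quadratic Problems

Suppose $\operatorname{rank}(BA^\top)=N$. Let $0<\mu\le\beta$ be lower and upper bounds on the eigenvalues of $Z=AB^\top BA^\top$, and put $\kappa=\beta/\mu$.

**Theorem 4.1.** *Apply Algorithm 1 to (1) with*
$$0<\eta\le\frac1\beta,\qquad 2^b-1\ge10K\sqrt{H\kappa},\qquad\alpha=1-\frac{\eta\mu}2,\qquad T=\Big\lceil\frac2{\eta\mu}\ln\frac{\bar f}\epsilon\Big\rceil.$$

*(a) Under the preset rule, $f(\theta^t)\le\alpha^t\bar f$ for all $t$, and each agent sends $bHT$ bits.*

*(b) Under the polled rule, $f(\theta^{t+1})\le\alpha f(\theta^t)$ at every step, and each agent sends at most $b(H+2)T$ bits.*

*In both cases the last iterate is $\epsilon$-optimal.*

The proof is in Appendix B. Song et al. take $\mu,\beta$ to be the extreme eigenvalues of $Z$ and set $\eta=\mu/\beta^2$. Their value of $b$ satisfies our condition (Appendix E). With these parameters,
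$$\alpha=1-\frac1{2\kappa^2}\le1-\frac1{2\kappa^4},$$
so (a) gives their bound of $2b\kappa^4H\log(f(\theta^0)/\epsilon)$ bits per agent, up to rounding $T$ to an integer. The larger step $\eta=1/\beta$ gives $T=\lceil2\kappa\ln(\bar f/\epsilon)\rceil$.

Their Theorem 4.2 states convergence in the stepwise form (b), whereas their induction concerns the form (a). Appendix E shows that, with their centers, the stepwise form can fail for every choice of radii. Some change to the algorithm is therefore necessary for (b).

It remains to choose $B$.

**Proposition 1.** *Let $B$ have independent $\mathcal N(0,1)$ entries. The law of the spectrum of $Z$ depends only on $H$ and the singular values of $A$, and not on $D$. For $0\le z<\sqrt H-\sqrt N$, with probability at least $1-2e^{-z^2/2}$ we may take*
$$\mu=s_{\min}^2(A)(\sqrt H-\sqrt N-z)^2,\qquad\beta=s_{\max}^2(A)(\sqrt H+\sqrt N+z)^2.$$

The proof in Appendix C is the rotation-invariance argument of Song et al. The factor 2 in the probability appears in their proof, though not in their statement.

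Take $z=\sqrt{2\ln(2/\zeta)}$, $H=\lceil4(\sqrt N+z)^2\rceil$ and $\eta=1/\beta$. With probability at least $1-\zeta$ we have $\kappa\le9\kappa_A$, where $\kappa_A$ is the condition number of $AA^\top$. Each agent then sends
$$O\big(\kappa_AH\log(\kappa_AH)\,\lceil\log(\bar f/\epsilon)\rceil\big)\ \text{bits},\qquad H=O(N+\log(1/\zeta)).$$
This bound does not involve $D$.

**Comparison with the lower bound.** The server can convey $\sum_kq_k^t$ by summing the grid indices, using at most $2b$ bits per entry. The total traffic is therefore $O(KbHT)$.

On $\mathcal Q_{1/\sqrt K}$, the fixed choices $B=[I_N\ \ 0]$, $\mu=1/4$, $\beta=4$, $\theta^0=0$ and $\bar f=N/2$ are always valid. For $\epsilon\le\min\{1/N,1/c_0\}$, Theorems 3.1 and 4.1 thus match within a factor $O(\log 2N)$, on the same class and for deterministic protocols.

### 4.2 Upper Bounds for Overparameterized Neural Networks

Let $O_0=X\in\mathbb R^{N\times n_0}$ and $W_l\in\mathbb R^{n_{l-1}\times n_l}$. Define
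$$O_l=a(O_{l-1}W_l)\quad(1\le l<L),\qquad O_L=O_{L-1}W_L,\qquad f=\tfrac12\|O_L-y\|^2.$$

**Assumption 1.** The widths satisfy $n_1\ge N$ and $n_2\ge\dots\ge n_L=1$. The activation satisfies $|a(x)|\le|x|$ and $0<\nu\le a'\le1$, and $a'$ is $\rho$-Lipschitz.

Following Song et al., we freeze $W_1$, multiply the gradient in $W_2$ by a matrix $\tilde B\in\mathbb R^{H\times n_1}$, and leave the later gradients uncompressed. This defines a matrix $B$ with
$$d=Hn_2+\sum_{l=2}^{L-1}n_ln_{l+1}$$
rows. Put $c_l=1+\|W_l^0\|$ for $l\le2$ and $c_l=\frac32\|W_l^0\|$ for $l\ge3$. Put $r_2=1$ and $r_l=\frac12s_{\min}(W_l^0)$ for $l\ge3$. Finally, let
$$s=\max\{1,\|\tilde B\|\},\qquad\Lambda_l=\|X\|_F\prod_{p\ne l}c_p,\qquad\mu=s_{\min}^2(\tilde BO_1^\top)\prod_{l=3}^L(\nu r_l)^2.$$

**Assumption 2.** We have $\operatorname{rank}(\tilde BO_1^\top)=N$, $\mu>0$, and
$$32s^2\Lambda_l\sqrt{2f(\theta^0)}\le\mu r_l\qquad(2\le l\le L).$$

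This is the initialization condition (46) of Song et al., rearranged.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and take $\bar f=f(\theta^0)$. There is a constant $\beta\ge\mu$, depending only on $L,\rho,s,\|X\|_F,\|y\|$ and the $c_l$, with the following property. If*
$$0<\eta\le\frac1\beta,\qquad2^b-1\ge\frac{10K\sqrt{d\beta}}{\min\{\sqrt\mu,\Lambda_2,\dots,\Lambda_L\}},$$
*then the conclusions of Theorem 4.1 hold with $d$ in place of $H$. In particular, under the preset rule an $\epsilon$-optimal point costs*
$$b\Big(Hn_2+\sum_{l=2}^{L-1}n_ln_{l+1}\Big)\Big\lceil\frac2{\eta\mu}\ln\frac{f(\theta^0)}\epsilon\Big\rceil\quad\text{bits per agent}.$$

This gives Theorem 4.4 in the main text of Song et al., with our own choice of $\eta$ and $b$. Our $\mu$ is the constant $\phi$ used in their proof. The proof is in Appendix D.

## References

- A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.
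- R. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control*, 2000.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- M. Friedlander, M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*, 2012.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. *IEEE Trans. Information Theory*, 2022.
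- S. Magnússon, H. Shokri-Ghadikolaei, N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Processing*, 2020.
- L. Melas-Kyriazi, F. Wang. Intrinsic gradient compression for federated learning. arXiv:2112.02656, 2021.
- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020.
- B. Song, I. Tsaknakis, C.-Y. Yau, H.-T. Wai, M. Hong. Distributed optimization for overparameterized problems: Achieving optimal dimension independent communication complexity. *NeurIPS*, 2022.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- L. Ye, A. Mitra, V. Gupta. Model-free learning for the linear quadratic regulator over rate-limited channels. arXiv:2401.01258, 2024.
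- T. Ye, P. Xiao, R. Sun. DEED: A general quantization scheme for communication efficiency in bits. arXiv:2006.11401, 2020.

## A The Proof of Theorem 3.1

Suppose $N\ge2$. Put $m=\min\{K,\lfloor N/2\rfloor\}\ge K/3$ and $n=N-m\ge N/2$. Number the rows so that the last $m$ belong to distinct agents, and write $x=(\theta_1,\dots,\theta_n)$. For $u\in[0,1]^n$, let $P_u$ be the least squares problem for the system
$$x=u,\qquad\theta_j+\frac\lambda{\sqrt n}\langle u,x\rangle=0\quad(n<j\le N).$$
Here $A_0=I+U$ with $\|U\|\le\lambda\sqrt K$ and $U^2=0$, so $A_0^{-1}=I-U$. Thus $P_u$ lies in $\mathcal Q_\lambda$ and has minimum zero. The same holds if different agents use different vectors $u$.

**Step 1: Each of the $m$ channels nearly determines $u$.** Fix a protocol, and let $\theta^u$ be its output on $P_u$. The residual of any output has norm at most $\delta=\sqrt{2\epsilon}$.

Suppose the owner of a row $j>n$ has the same transcript on $P_u$ and $P_v$. Give that agent its data from $P_v$, and everyone else their data from $P_u$. By induction on the messages, the protocol runs exactly as on $P_u$.

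Hence $\theta^u$ satisfies both versions of equation $j$ to within $\delta$, which gives $|\langle u-v,x^u\rangle|\le2\delta\sqrt n/\lambda$. Since $\|x^u-u\|\le\delta$ and $\|u-v\|\le\sqrt n$, we obtain $\langle u-v,u\rangle\le3\delta\sqrt n/\lambda$. Exchanging $u$ and $v$ and adding gives
$$\|u-v\|^2\le\Delta^2:=6\delta\sqrt n/\lambda.\tag{3}$$

**Step 2: Counting transcripts.** Let $S\subset[0,1]^n$ be a maximal set with pairwise distances greater than $\Delta$. The balls of radius $\Delta$ about its points cover the cube, and each has volume at most $(2\pi e\Delta^2/n)^{n/2}$. Therefore
$$\log_2|S|\ge\frac n4\log_2\frac{\lambda^2n}{288\pi^2e^2\epsilon}.$$
By (3), on each of the $m$ channels the problems $P_u$, $u\in S$, have distinct transcripts. Fewer than $|S|/2$ binary strings have length at most $\log_2|S|-2$. The total communication, averaged over $u\in S$, is thus at least $\frac m2(\log_2|S|-2)$. This proves the theorem for a sufficiently large $c_0$.

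If $N=1$, take $n=1$ and use the single channel. Equal transcripts give equal outputs, so $|u-v|^2\le|u-v|\le2\delta$. Hence (3) holds and the same count applies. ∎

## B The Proof of Theorem 4.1

**Step 1: Removing the dimension.** Put $h_k(w)=f_k(\theta^0+B^\top w)$ and $h=\sum_kh_k$. Then $\theta^t=\theta^0+B^\top w^t$ and $g_k^t=\nabla h_k(w^t)$, where $w^0=0$ and
$$w^{t+1}=w^t-\eta\big(\nabla h(w^t)+e^t\big),\qquad e^t=\sum_k(q_k^t-g_k^t).$$
Let $J=AB^\top$, so that $Z=JJ^\top$. If $R=A\theta-y$ is the residual, then $\nabla h=J^\top R$. The same formula gives $\nabla h_k$ once the other agents' entries of $R$ are set to zero. Hence
$$\nabla h\text{ is }\beta\text{-Lipschitz},\qquad\|\nabla h\|^2\ge2\mu h,\qquad\|\nabla h_k\|^2\le2\beta h.\tag{4}$$
The rest of the proof uses only (4).

**Step 2: One iteration.** Suppose that
$$f(\theta^t)\le E_t\qquad\text{and}\qquad\|p_k^t\|_\infty\le3\sqrt{\beta E_t}\quad\text{for all }k.\tag{5}$$
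By (4), $\|g_k^t-p_k^t\|_\infty\le(\sqrt2+3)\sqrt{\beta E_t}\le5\sqrt{\beta E_t}$. So (2) applies, and
$$\|q_k^t-g_k^t\|_\infty\le\frac{5\sqrt{\beta E_t}}{2^b-1}\le\frac{\sqrt{\mu E_t}}{2K\sqrt H}.\tag{6}$$
It follows that $\|e^t\|^2\le\mu E_t/4$ and $\|q_k^t\|_\infty\le2\sqrt{\beta E_t}$.

Write $g=\nabla h(w^t)$. The descent lemma, the bound $\eta\beta\le1$, and (4) give
$$\begin{aligned}f(\theta^{t+1})&\le f(\theta^t)-\eta\langle g,g+e^t\rangle+\frac\eta2\|g+e^t\|^2\\&=f(\theta^t)-\frac\eta2\|g\|^2+\frac\eta2\|e^t\|^2\\&\le(1-\eta\mu)f(\theta^t)+\frac{\eta\mu}8E_t.\end{aligned}\tag{7}$$

**Step 3: The two rules.**

(a) Condition (5) holds at $t=0$. If it holds at $t$, then (7) gives $f(\theta^{t+1})\le\alpha E_t=E_{t+1}$. Since $\alpha\ge1/2$, we also have $\|q_k^t\|_\infty\le2\sqrt{\beta E_t}\le3\sqrt{\beta E_{t+1}}$. So (5) holds for all $t$.

(b) The sum of the reports lies between $4Kf/E$ and $4Kf/E+K$. Thus $E$ is halved only when $f\le E/2$, and a step is taken only when $E<4f$. Initially $f\le E$, and halving preserves this. At a step, (5) therefore holds, and (7) gives $f(\theta^{t+1})\le\alpha f(\theta^t)$, which again preserves $f\le E$.

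Each report lies in $\{0,\dots,4K\}$ and fits in $b$ bits. Each poll leads to a step or a halving, and there are at most $\lceil\log_2(\bar f/\epsilon)\rceil\le T$ halvings. Polling thus costs at most $2bT$ bits per agent.

Under either rule, the loss after $T$ steps is at most $e^{-\eta\mu T/2}\bar f\le\epsilon$. If the polled rule stops earlier, then $f\le E\le\epsilon$. ∎

## C The Proof of Proposition 1

Write a compact singular value decomposition $A^\top=V\Sigma W$. Since $V^\top V=I_N$, the matrix $G=BV$ is an $H\times N$ standard Gaussian matrix. Moreover,
$$Z=W^\top\Sigma G^\top G\Sigma W.$$
This proves the first assertion. It also places the eigenvalues of $Z$ between $s_{\min}^2(A)s_{\min}^2(G)$ and $s_{\max}^2(A)s_{\max}^2(G)$. By Davidson and Szarek [2001, Theorem II.13], with probability at least $1-2e^{-z^2/2}$,
$$\sqrt H-\sqrt N-z\le s_{\min}(G)\le s_{\max}(G)\le\sqrt H+\sqrt N+z.\qquad∎$$

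## D The Proof of Theorem 4.2

Define $h_k$, $h$, $w^t$ and $e^t$ as in Appendix B, now on $\mathbb R^d$. We verify (4) on the convex set
$$\mathcal U=\{w:\|W_l-W_l^0\|_F\le r_l\text{ for }2\le l\le L\},$$
and then show that the iterates stay there.

**Step 1: The three inequalities.** Let $\odot$ denote the entrywise product. Backpropagation reads
$$\nabla_{W_l}f=O_{l-1}^\top R_l,\qquad R_L=O_L-y,\qquad R_l=a'(O_{l-1}W_l)\odot(R_{l+1}W_{l+1}^\top).$$
On $\mathcal U$ we have $\|W_l\|\le c_l$. For $l\ge3$, the matrix $W_l$ has at least as many rows as columns, and $s_{\min}(W_l)\ge r_l$. Hence $\|O_l\|_F\le\|X\|_Fc_1\cdots c_l$, and
$$\nu r_{l+1}\|R_{l+1}\|_F\le\|R_l\|_F\le c_{l+1}\|R_{l+1}\|_F\qquad(2\le l<L).$$
Multiplying these inequalities gives
$$\|\nabla h\|^2\ge\|\tilde BO_1^\top R_2\|_F^2\ge2\mu h,\qquad\|\nabla_{W_l}f\|_F\le\Lambda_l\sqrt{2f}.\tag{8}$$
The second bound also holds for $\nabla_{W_l}f_k$, by setting the other agents' entries of $R_L$ to zero. So $\|\nabla h_k\|^2\le2\beta h$ whenever $\beta\ge s^2\sum_{l\ge2}\Lambda_l^2$. Any such $\beta$ satisfies $\beta\ge s^2\Lambda_2^2\ge\mu$.

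For smoothness, recall that products of bounded Lipschitz maps are bounded and Lipschitz. On $\mathcal U$, each $W_l$ is such a map of $w$ in the spectral norm. By forward induction, so are $O_{l-1}W_l$ and $O_l$ in the Frobenius norm, and $a'(O_{l-1}W_l)$ in the maximum-entry norm. By backward induction, so is each $R_l$ in the Frobenius norm, and hence so is $\nabla h$.

These inductions bound products only by $\|PQ\|_F\le\|P\|_F\|Q\|$ and $\|P\odot Q\|_F\le\|P\|_{\max}\|Q\|_F$. No width enters, and the Lipschitz constant depends only on the quantities listed in the theorem. Enlarging $\beta$ to exceed it gives (4) on $\mathcal U$.

**Step 2: The iterates stay in $\mathcal U$.** Suppose $w^0,\dots,w^t\in\mathcal U$. Appendix B then applies to the earlier steps. Under either rule it gives (5), $f(\theta^i)\le\alpha^i\bar f$ and $E_i\le4\alpha^i\bar f$ for all $i\le t$.

The first inequality in (6) requires only $w^i\in\mathcal U$, so it holds for $i=t$ as well. By our choice of $b$,
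$$\|e^i\|\le\tfrac12\Lambda_l\sqrt{E_i}\le\Lambda_l\sqrt{\alpha^i\bar f}\qquad(i\le t,\ 2\le l\le L).$$
Using (8) and $\sum_{i\ge0}\alpha^{i/2}\le2/(1-\alpha)=4/(\eta\mu)$, we obtain
$$\|W_l^{t+1}-W_l^0\|_F\le\eta s^2\sum_{i\le t}\big(\|\nabla_{W_l}f(\theta^i)\|_F+\|e^i\|\big)\le\frac{8s^2\Lambda_l\sqrt{2\bar f}}\mu\le r_l,$$
where the last inequality follows from Assumption 2. Thus the segment from $w^t$ to $w^{t+1}$ lies in $\mathcal U$. Inequality (7) is valid at step $t$, and the induction continues. ∎

## E Comparison with the Original Statement

The proofs above do not depend on this appendix.

**The original parameters are admissible.** Song et al. have $K\le N\le H\le D$ and $N<D$. With $\|\cdot\|_\infty$ the induced matrix norm, their equation (30) implies
$$2^b-1\ge\frac{12\kappa DH\|B^\top\|_\infty\|A\|}{\sqrt\beta}\ge12\kappa H\sqrt D\ge10K\sqrt{H\kappa},$$
because $\sqrt\beta=\|AB^\top\|\le\sqrt D\,\|A\|\|B^\top\|_\infty$.

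Their first message has entrywise error at most $\sqrt{f(\theta^0)}/(CD^3\sqrt K)$, where (30) gives $C\ge\sqrt{2/\mu}$. This is at most the right side of (6), which is all that Appendix B needs from that message.

**Stepwise contraction fails with the original centers.** Take $K=1$, $N=H=2$, $A=B=[I_2\ \ 0]$ and $y=0$, so that $\mu=\beta=\eta=1$. Only the first two coordinates matter.

Start at $\theta^0=(1+\delta,1-\delta)$. For small $\delta>0$, the message $q^0=(1,1)$ meets the original accuracy requirement. Then $\theta^1=(\delta,-\delta)$ and $\theta^2=\theta^1-q^1$.

Suppose $f(\theta^2)<f(\theta^1)$. Then $\|q^1\|<3\delta$, and $q^1$ is not orthogonal to $\theta^1$, so its two entries differ. Both entries lie on one grid of $2^b$ points centered at $1$, whose radius must be at least $1-3\delta$. They therefore differ by at least $2(1-3\delta)/(2^b-1)$.

The original $b$ stays bounded as $\delta\to0$, so this difference exceeds $6\delta$ for small $\delta$, a contradiction. Hence $f(\theta^2)\ge f(\theta^1)>0$, whatever radius is used.
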